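\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\begin{document}

\title{The best $n$-point discretization of state constraints of arbitrary order: the regular case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study a nonlinear optimal control problem with finitely many pure state constraints, the lowest of whose orders is $q$, and ask how much the optimal value drops when the constraints are imposed only at $n$ freely chosen times. We assume that the optimal control is continuous and is unique among relaxed controls, that the Hamiltonian is strongly concave in the control, and that the classical second-order sufficient condition holds. We also assume that the initial state is interior and that, at contact times, the control is interior and the active constraints are independent. We prove that the smallest possible gap is $(\Lambda+o(1))n^{-2q}$ with an explicit constant $\Lambda$. When $\Lambda>0$, we also find the limiting distribution of the best times. No junction structure is assumed. For problems whose Lagrangian has a saddle point, we obtain the sharp bound $O(n^{-q})$ without any concavity. Linear quadratic examples illustrate the results.

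\medskip
\noindent\textbf{MSC2020}: 49M25, 49K15, 41A55, 90C34.

\section{Introduction}

State constraints have been part of optimal control theory since its early years, and they remain hard to treat because their multipliers are measures. In computations they are usually checked at finitely many times only, so the trajectory may violate them in between; see Elango et al.\ \cite{E24} for a recent discussion.

Consider the state equation and the cost functional
\begin{equation}\label{state}
\dot X^u(t)=b(X^u(t),u(t)),\qquad X^u(0)=x_0\in\R^m,
\end{equation}
\begin{equation}\label{cost}
J(u)=\int_0^Tf(X^u(t),u(t))\,dt+\Psi(X^u(T)).
\end{equation}
Let $V$ be the infimum of $J$ under the continuous constraint $X^u(t)\in\mathbb S$, $0\le t\le T$. For a grid $\pi=\{0=t_0<\dots<t_n=T\}$, let $V(\pi)\le V$ be the infimum under the discrete constraint $X^u(t_i)\in\mathbb S$, $0\le i\le n$. Yang \cite[Theorem 3.5]{Y17} showed that, for $m=1$ and $\mathbb S=[0,+\infty)$ and under controllability assumptions, the discrete problem is near-optimal: some grid makes $V-V(\pi)$ as small as desired. His argument uses uniform grids and gives distance estimates of order $1/n$. This raises the question of how near-optimal a grid of a given size can be.

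Upper bounds in terms of the mesh size $h$ are available. Under an inward pointing condition, which requires constraints of first order, the linear distance estimates for feasible trajectories give $V-V(\pi)=O(h)$. See \cite{S86,BBV10} for smooth boundaries, and \cite{BFV12} for closed sets and terminal costs. Error estimates for the Euler scheme with first-order constraints are proved in \cite{DH01,BF17}. For semi-infinite programs with finitely many variables, rates based on constraint violations of order $h$ or $h^2$ are given in \cite{St01,Sh09}. For convex control problems with finitely many parameters, finitely many well chosen times even give the exact value \cite{UGC26}. To our knowledge, neither the best rate nor its constant has been determined for a constraint of general order and measurable controls.

Let $V_n$ be the supremum of $V(\pi)$ over all grids with at most $n$ cells. Our main result, Theorem \ref{th-main}, states that
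\begin{equation}\label{main}
\lim_{n\to\infty}n^{2q}(V-V_n)=\frac{|B_{2q}|}{2\,(2q)!}\left(\int_0^T\big(\xi(t)\cdot R(t)^{-1}\xi(t)\big)^{\frac1{2q+1}}dt\right)^{2q+1}.
\end{equation}
Here $q$ is the lowest order of the constraints, $B_{2q}$ is a Bernoulli number, and $R=-H_{uu}$ for the Hamiltonian $H$. The vector $\xi$ is the sum, over the constraints of order $q$, of the density of the multiplier times the control gradient of the $q$-th time derivative of the constraint. Thus the best rate improves with the order of the constraints, and it can be strictly better than the rate of uniform grids.

Formula (\ref{main}) holds in every dimension. It allows several active constraints, infinitely many junction points, and multipliers with singular parts, and it requires no strict complementarity. It does require the hypotheses listed in the abstract (Assumptions \ref{a1}--\ref{a4}). These include second-order conditions that are not imposed in \cite{Y17}. For problems with a Lagrangian saddle point, such as the example in \cite{Y17}, Theorem \ref{th-saddle} gives the sharp exponent without them, but not the constant. Our grids are built from the multipliers of the continuous problem, so (\ref{main}) is a benchmark for grid selection and not an algorithm.

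The main idea is that a good grid carries a positive quadrature rule for the multipliers, with nodes in the contact set. The gap is then a quadratic form in the Peano kernel of that rule. In the other direction, a function on which every quadrature rule with the given nodes fails can be turned into a control that exploits the grid.

Several ingredients come from earlier work. The lower bound rests on the optimality of the rectangle rule on periodic Sobolev classes, due to Zhensykbaev \cite{Z81}. Barrow and Smith \cite{BS78} found the same type of constant for the approximation of a smooth function by splines with free knots. Subdivision according to mass goes back to Birman and Solomyak \cite{BS67}. The second-order expansion and the surjectivity of the constraint map are standard; see \cite{BS00,BH09}. The closest control results concern a different question, the best sampling of the \emph{control} without state constraints. Bini and Buttazzo \cite{BB14} found the optimal sampling density. Colombo, Ibeas and Balaguer \cite{CIB26} proved an exact $n^{-2}$ law for bilinear systems, using, as we do, that the compact part of the Hessian is negligible on fast oscillations.

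Section 2 states the problem and the assumptions. Section 3 proves the upper and lower bounds, and Section 4 treats linear quadratic (LQ) examples. Appendix A contains two lemmas on quadrature.

\section{Optimal control problem}

Let $U\subset\R^d$ be compact, and let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$. The constraint set is
\[
\mathbb S=\{x\in\R^m:\ g_j(x)\ge0,\ j=1,\dots,\nu\}.
\]

\begin{assumption}\label{a1}
The map $b$ is $C^2$ and $|b(x,u)|\le C(1+|x|)$ on $\R^m\times U$. The functions $f,\Psi$ are continuous. There are integers $q_j\ge1$ such that the functions
\[
g_j^0=g_j,\qquad g_j^{l+1}=\partial_xg_j^l\cdot b
\]
are $C^2$ for $0\le l\le q_j$ and do not depend on $u$ for $l<q_j$. We put $q=\min_jq_j$.
\end{assumption}

All trajectories are then bounded and Lipschitz, uniformly in $u$, and
\begin{equation}\label{deriv}
\frac{d^l}{dt^l}g_j(X^u(t))=g_j^l(X^u(t),u(t)),\qquad 0\le l\le q_j.
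\end{equation}
We suppose throughout that the continuous problem has an optimal pair $(\bar u,\bar X)$. Its contact sets are $K_j=\{t:g_j(\bar X(t))=0\}$ and $K=\bigcup_jK_j$. A \emph{multiplier} is a family of finite nonnegative measures $\mu_j$ carried by $K_j$. Let $H(x,u,p)=p\cdot b(x,u)-f(x,u)$. Derivatives written without arguments are evaluated along the optimal pair and the adjoint $p$ defined next.

\begin{assumption}\label{a2}
The set $U$ is convex, $f$ and $\Psi$ are $C^2$, and $\bar u$ is continuous. There are a multiplier $(\mu_j)$ and a solution $p$ of
\begin{equation}\label{adj}
p(t)=-\nabla\Psi(\bar X(T))+\int_t^TH_x\,ds+\sum_j\int_{[t,T]}\nabla g_j\,d\mu_j
\end{equation}
such that $\bar u(t)$ maximizes $H(\bar X(t),\cdot,p(t))$ over $U$ for a.e.\ $t$. For some $c>0$, we have $-H_{uu}(\bar X(t),u,p(t))\ge c\,\mathrm{Id}$ for all $t\in[0,T]$ and $u\in U$.
\end{assumption}

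We write $R(t)=-H_{uu}$ and $a_j(t)=\partial_ug_j^{q_j}\in\R^d$.

\begin{assumption}\label{a3}
We have $g_j(x_0)>0$ for all $j$. For each $t\in K$, the point $\bar u(t)$ is interior to $U$, and the vectors $a_j(t)$ with $t\in K_j$ are linearly independent.
\end{assumption}

For $v\in L^2(0,T;\R^d)$, let $y_v$ solve $\dot y=b_xy+b_uv$, $y(0)=0$, and set
\[
Q(v)=D^2\Psi[y_v(T)]^2-\sum_j\int D^2g_j[y_v]^2d\mu_j-\int_0^TD^2_{(x,u)}H[(y_v,v)]^2dt.
\]
We call $v$ \emph{critical} if the following hold. For a.e.\ $t$, $v(t)$ belongs to the tangent cone of $U$ at $\bar u(t)$ and $H_u\cdot v=0$. For each $j$, the function $\nabla g_j\cdot y_v$ is nonnegative on $K_j$ and vanishes on the support of $\mu_j$.

\begin{assumption}\label{a4}
(i) $Q(v)>0$ for every critical $v\ne0$.

(ii) If $\limsup J(u_n)\le V$ and $\sup_t\operatorname{dist}(X^{u_n}(t),\mathbb S)\to0$, then $u_n\to\bar u$ in $L^2$.
\end{assumption}

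\begin{remark}\label{rem}
By compactness of Young measures, (ii) holds when $\bar u$ is the only optimal relaxed control. Given Assumption \ref{a2}, both (i) and (ii) hold if $b$ is affine, the $g_j$ are concave, and $\Psi$ and $f-\frac c2|u|^2$ are convex.
\end{remark}

\section{The connection between discrete and continuous state constraints}

\subsection{Near-optimal grids}

\begin{definition}
Let $\eta_j$ be the density of the absolutely continuous part of $\mu_j$. Put
\[
\xi=\sum_{j:\,q_j=q}\eta_ja_j,\qquad e=\xi\cdot R^{-1}\xi,\qquad Z=\int_0^Te^{\frac1{2q+1}}dt,
\]
\[
\beta=\sum_{l\in\mathbb Z\setminus\{0\}}(2\pi l)^{-2q}=\frac{|B_{2q}|}{(2q)!},\qquad\Lambda=\frac\beta2Z^{2q+1}.
\]
Let $\rho=e^{1/(2q+1)}/Z$ if $Z>0$, and $\rho=0$ otherwise.
\end{definition}

Since $e^{1/(2q+1)}\le C(1+\sum_j\eta_j)$, the constant $\Lambda$ is finite. For $u\in\mathcal U$ we write $\varphi_j^u=g_j(X^u)-g_j(\bar X)$ and define the Lagrangian $L$ by
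\begin{equation}\label{lag}
J(u)=L(u)+\sum_j\int\varphi_j^u\,d\mu_j .
\end{equation}

\begin{lemma}\label{le-exp}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $u_n=\bar u+s_nv_n\in\mathcal U$, where $0<s_n\to0$ and $v_n\rightharpoonup v$ in $L^2$. Then $(X^{u_n}-\bar X)/s_n\to y_v$ uniformly, and
\[
\frac{L(u_n)-V}{s_n^2}=-\frac1{s_n}\int_0^TH_u\cdot v_n\,dt+\frac12Q(v)+\frac12\int_0^T(v_n-v)\cdot R_n(v_n-v)\,dt+o(1).
\]
Here the matrices $R_n(t)\ge c\,\mathrm{Id}$ are symmetric, uniformly bounded, and converge to $R$ in measure.
\end{lemma}

\pf Let $Y_n=X^{u_n}-\bar X$. By Gronwall's inequality $\|Y_n\|_\infty=O(s_n)$. Hence $\dot Y_n=b_xY_n+s_nb_uv_n$ up to an error $O(s_n^2)$ in $L^1$. The map $v\mapsto y_v$ is compact from $L^2$ to $C[0,T]$, which gives the first claim.

Integrating $d(p\cdot Y_n)$ and using (\ref{adj}), we get
\begin{align*}
L(u_n)-V={}&\Psi(X^{u_n}(T))-\Psi(\bar X(T))-\nabla\Psi\cdot Y_n(T)-\sum_j\int(\varphi_j^{u_n}-\nabla g_j\cdot Y_n)\,d\mu_j\\
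&-\int_0^T\big[H(X^{u_n},u_n,p)-H(\bar X,u_n,p)-H_x(\bar X,u_n,p)\cdot Y_n\big]dt\\
&-\int_0^T\big[H_x(\bar X,u_n,p)-H_x(\bar X,\bar u,p)\big]\cdot Y_n\,dt\\
&-\int_0^T\big[H(\bar X,u_n,p)-H(\bar X,\bar u,p)\big]dt.
\end{align*}
Divide by $s_n^2$ and apply Taylor's formula with integral remainder. The second derivatives that appear are bounded and converge in measure. So the first three lines tend to $\frac12Q(v)-\frac12\int v\cdot Rv$. The last line becomes $-s_n^{-1}\int H_u\cdot v_n+\frac12\int v_n\cdot R_nv_n$, where
\[
R_n=-2\int_0^1(1-r)H_{uu}(\bar X,\bar u+rs_nv_n,p)\,dr.
\]
Finally, $R_nv\to Rv$ in $L^2$, so $\int v_n\cdot R_nv_n=\int v\cdot Rv+\int(v_n-v)\cdot R_n(v_n-v)+o(1)$.
\epf

Both bounds use the same localization. Put $\mu=\sum_j\mu_j$. We call a compact set $E\subset(0,T)$ \emph{regular} if the singular part of $\mu$ does not charge $E$, each $\eta_j$ is continuous on $E$, and each set $\{t\in E:\eta_j(t)>0\}$ is a compact subset of $K_j$. By Lusin's theorem and inner regularity, there are regular sets with $|[0,T]\setminus E|$ arbitrarily small.

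Fix an integer $N$ and put $\ell=N/n$. Cut $[0,T]$ at the multiples of $\ell$, and call the resulting open intervals \emph{blocks}. For large $n$, every block $I$ that meets $E$ has length $\ell$; choose $t_I\in I\cap E$. These blocks lie within distance $\ell$ of the compact set $E$. Hence, as $n\to\infty$,
\begin{equation}\label{bl1}
\varepsilon_n:=\sum_{I\cap E\ne\emptyset}\big(|I\setminus E|+\mu(I\setminus E)\big)\to0.
\end{equation}
It follows that, for every $\theta$ continuous on $E$,
\begin{equation}\label{bl2}
\sum_{I\cap E\ne\emptyset}|\mu_j-\eta_j(t_I)dt|(I)\to0,\qquad\sum_{I\cap E\ne\emptyset}\ell\,\theta(t_I)\to\int_E\theta\,dt.
\end{equation}
Under Assumption \ref{a2}, the $a_j$ are continuous, and $p$ and $R$ are continuous at every point of $E$. So the oscillations of $a_j$ and $R$ on these blocks tend to zero uniformly, and $e$ is continuous on $E$.

\begin{lemma}\label{le-quad}
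Let $(\mu_j)$ be a multiplier and $\gamma>0$. For large $n$ there are nonnegative measures $\mu_j^n$ carried by $K_j$, whose supports together contain at most $(1+\gamma)n$ points, and functions $M_j^n$ such that
\begin{equation}\label{peano}
\int\varphi\,d(\mu_j^n-\mu_j)=\int_0^TM_j^n\varphi^{(q)}dt\qquad\text{for all }\varphi\in W^{q,\infty}(0,T).
\end{equation}
The functions $n^qM_j^n$ are bounded in $L^\infty$ and tend to $0$ weakly$^*$. Under Assumptions \ref{a1} and \ref{a2}, we can also arrange that $\zeta_n=\sum_{j:\,q_j=q}M_j^na_j$ satisfies
\begin{equation}\label{energy}
\limsup_{n\to\infty}\frac{n^{2q}}2\int_0^T\zeta_n\cdot R^{-1}\zeta_n\,dt\le\Lambda+\gamma.
\end{equation}
\end{lemma}

\pf We use the terminology of Appendix A. Fix $N$ and a regular set $E$, both to be chosen later. If only the first assertions are wanted, take $E=\emptyset$.

Call a block \emph{good} if it meets $E$ and $|I\setminus E|+\mu(I\setminus E)\le\sqrt{\varepsilon_n}\,\ell$. Call the other blocks \emph{bad}. By (\ref{bl1}), the bad blocks have total length at most $|[0,T]\setminus E|+o(1)$. Masses of $\mu_j$ at endpoints of blocks are left unchanged.

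\textbf{Step 1: Bad blocks.} Insert at most $\mu(I)/\ell$ points in a bad block $I$ so that each open piece has $\mu$-mass at most $\ell$. Keep the masses at the inserted points. On each piece, replace $\mu_j$ by the measure given by Lemma \ref{le-A1}(a). The difference is exact, and its kernel is bounded by $2\ell^q$.

\textbf{Step 2: Good blocks.} Put $k_I=\lfloor N\rho(t_I)\rfloor+1$; these integers are bounded independently of $n$. For large $n$, each $\eta_j$ is either zero on $I\cap E$ or bounded below there by a positive constant independent of $I$ and $n$.

In the first case $\mu_j(I)=o(\ell)$, and Lemma \ref{le-A1}(a) gives a kernel of size $o(\ell^q)$.

In the second case $I\cap E\subset K_j$. Rescale $I$ to $(0,1)$ and divide $\mu_j$ by $\ell\eta_j(t_I)$. The resulting measure is within $o(1)$ of Lebesgue measure in total variation. Take the rule $\lambda_{k_I}$ of Lemma \ref{le-A1}(b) and move each node by $o(1)$ into the image of $I\cap E$, using the same nodes for all such $j$. The moments of degree at most $q$ now differ from those of the rescaled $\mu_j$ by $o(1)$. A Vandermonde matrix with distinct nodes is invertible, so we can match these moments by changing $q+1$ of the weights by $o(1)$. The weights stay positive. Scaling back defines $\mu_j^n$ on $I$.

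In both cases the kernel is $O(\ell^q)$ in $L^\infty$ and satisfies
\begin{equation}\label{kern}
\ell^{-q}M_j^n(\inf I+\ell s)=\eta_j(t_I)M_{k_I}(s)+o(1)\quad\text{in }L^2(0,1),
\end{equation}
uniformly over the good blocks.

\textbf{Step 3: Counting.} Let $M_j^n$ be the sum of all the kernels. Then (\ref{peano}) holds and $\|M_j^n\|_\infty=O(n^{-q})$. Since $M_j^n$ has mean zero on every block, $n^qM_j^n\to0$ weakly$^*$. By (\ref{bl2}), the number of nodes is at most
\[
\sum_{I\text{ good}}N\rho(t_I)+C\Big(\frac nN+1\Big)\le n\Big(1+\frac CN+o(1)\Big),
\]
with $C$ independent of $N$ and $E$. We fix $N$ with $C/N<\gamma$.

We have $e=(Z\rho)^{2q+1}$ and $k_I\ge N\rho(t_I)$. So (\ref{kern}) gives, on a good block,
\[
\int_I\zeta_n\cdot R^{-1}\zeta_n\,dt\le\ell^{2q+1}\big(\beta e(t_I)k_I^{-2q}+o(1)\big)\le n^{-2q}\ell\,\big(\beta Z^{2q+1}\rho(t_I)+o(1)\big).
\]
The good blocks therefore contribute at most $\Lambda$ to (\ref{energy}). The bad blocks contribute at most $CN^{2q}|[0,T]\setminus E|$, with $C$ independent of $E$. This is less than $\gamma$ for a suitable $E$.
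\epf

\begin{theorem}\label{th-up}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. For every $\gamma>0$ there are grids $\pi_n$ with at most $n$ cells such that
\[
\limsup_{n\to\infty}n^{2q}\big(V-V(\pi_n)\big)\le\Lambda+\gamma.
\]
Moreover, any controls $u_n$ that satisfy the constraints on $\pi_n$ and have $J(u_n)\le V$, in particular the optimal ones, obey
\[
\|u_n-\bar u\|_{L^2}+\|X^{u_n}-\bar X\|_\infty=O(n^{-q}).
\]
\end{theorem}

\pf Let $\pi_n$ contain the supports of the $\mu_j^n$ from Lemma \ref{le-quad}. Add $O(\sqrt n)$ points so that the mesh tends to zero and every point of $K_j$ is within $o(1)$ of $\pi_n\cap K_j$. For large $n$ this grid has at most $(1+2\gamma)n$ cells. It suffices to prove the claims for it, since we may then replace $n$ by $\lfloor n/(1+2\gamma)\rfloor$ and decrease $\gamma$.

Let $u_n$ be as in the statement. By Assumption \ref{a4}(ii), $u_n\to\bar u$ in $L^2$. Write $\varphi_j^n=\varphi_j^{u_n}$, which is nonnegative on $\pi_n\cap K_j$. By (\ref{lag}) and (\ref{peano}),
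\begin{equation}\label{key}
J(u_n)-V=L(u_n)-V+\sum_j\int\varphi_j^n\,d\mu_j^n-\sum_j\int_0^TM_j^n(\varphi_j^n)^{(q)}dt.
\end{equation}

\textbf{Step 1: A lower estimate for the cost.} Let $s_n\ge n^{-q}$ tend to zero, and suppose that $v_n=(u_n-\bar u)/s_n\rightharpoonup v$ along a subsequence. By (\ref{deriv}), Taylor's formula and Lemma \ref{le-exp},
\[
s_n^{-1}(\varphi_j^n)^{(q)}=\partial_ug_j^q\cdot v_n+\partial_xg_j^q\cdot y_v+o(1)\quad\text{in }L^1.
\]
Here $\partial_ug_j^q$ equals $a_j$ if $q_j=q$ and vanishes otherwise. The functions $M_j^n/s_n$ are bounded in $L^\infty$ and tend to zero weakly$^*$. Put $w_n=v_n-v$. Then (\ref{key}) and Lemma \ref{le-exp} give
\begin{equation}\label{key2}
0\ge\frac{J(u_n)-V}{s_n^2}=A_n+\frac12Q(v)+\int_0^T\Big(\frac12w_n\cdot R_nw_n-\frac{\zeta_n}{s_n}\cdot w_n\Big)dt+o(1),
\end{equation}
where
\[
A_n=-\frac1{s_n}\int_0^TH_u\cdot v_n\,dt+\frac1{s_n^2}\sum_j\int\varphi_j^n\,d\mu_j^n.
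\]
Every term of $A_n$ is nonnegative, and (\ref{key2}) shows that $A_n$ is bounded.

We claim that $v$ is critical. The conditions that $v_n(t)$ lie in the tangent cone and that $H_u\cdot v_n\le0$ pass to the weak limit. Since $\varphi_j^n/s_n\to\nabla g_j\cdot y_v$ uniformly, this limit is nonnegative on $K_j$. By (\ref{peano}), $\mu_j^n$ has the same mass as $\mu_j$ and converges weakly to it. Hence $s_nA_n\to0$ gives $\int H_u\cdot v=0$ and $\int\nabla g_j\cdot y_v\,d\mu_j=0$. This proves the claim, and so $Q(v)\ge0$.

\textbf{Step 2: The error of the control.} Suppose that $n^q\|u_n-\bar u\|_{L^2}\to\infty$ along a subsequence, and take $s_n=\|u_n-\bar u\|_{L^2}$. Then $\zeta_n/s_n\to0$ uniformly. So (\ref{key2}) forces $Q(v)=0$ and $w_n\to0$ in $L^2$. By Assumption \ref{a4}(i), $v=0$, which contradicts $\|v_n\|_{L^2}=1$. Thus $\|u_n-\bar u\|_{L^2}=O(n^{-q})$, and Gronwall's inequality gives the estimate for the state.

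\textbf{Step 3: The gap.} We may now take $s_n=n^{-q}$. Completing the square in (\ref{key2}), we get
\[
n^{2q}(V-J(u_n))\le\frac{n^{2q}}2\int_0^T\zeta_n\cdot R_n^{-1}\zeta_n\,dt+o(1).
\]
Since $n^q\zeta_n$ is bounded in $L^\infty$, we may replace $R_n$ by $R$. Choose $u_n$ with $J(u_n)\le\min\{V,V(\pi_n)+n^{-2q-1}\}$ and apply (\ref{energy}).
\epf

The same quadrature gives a rate without second-order conditions when the Lagrangian has a saddle point. This covers convex problems with a strictly feasible trajectory.

\begin{theorem}\label{th-saddle}
Let Assumption \ref{a1} hold, and suppose that for some multiplier $L(u)\ge V$ for all $u\in\mathcal U$. Then $V-V_n=O(n^{-q})$. If, in addition, $L(u)\ge V+c\|u-\bar u\|_{L^r}^r$ for some $c>0$ and $r>1$, then $V-V_n=O(n^{-qr/(r-1)})$. None of these exponents can be improved.
\end{theorem}

\pf Take a grid with $O(n)$ cells that contains the supports of the $\mu_j^n$. If $u$ satisfies the constraints on it, then (\ref{key}), (\ref{deriv}) and Gronwall's inequality give
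\[
J(u)-V\ge L(u)-V-Cn^{-q}\|u-\bar u\|_{L^1}.
\]
The first bound follows because $U$ is bounded, and the second follows from Young's inequality. Sharpness is shown in Example 3 of Section 4.
\epf

\subsection{The limit of the rescaled gap}

We now show that no grid does better than Theorem \ref{th-up}. The first step is to prescribe the constraint functions near the contact set.

Let Assumptions \ref{a1}--\ref{a3} hold. Choose finite unions of compact intervals $D_j\subset D_j'\subset(0,T]$ such that, relative to $[0,T]$, $D_j$ is a neighborhood of $K_j$ and $D_j'$ is a neighborhood of $D_j$. By compactness we can take them so small that $\bar u$ stays away from $\partial U$ on $D'=\bigcup_jD_j'$, and the vectors $a_j(t)$ with $t\in D_j'$ are independent, uniformly in $t$. Extending $v$ by zero, define near $v=0$
\[
\Theta:L^\infty(D';\R^d)\to\mathcal Y=\prod_jW^{q_j,\infty}(D_j),\qquad\Theta(v)=\big(\varphi_j^{\bar u+v}|_{D_j}\big)_j .
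\]

\begin{lemma}\label{le-onto}
There is a constant $C$ such that, for all sufficiently small $v\in L^\infty(D';\R^d)$ and $\phi\in\mathcal Y$, some $\tilde v$ satisfies $\Theta(\tilde v)=\phi$ and $\|\tilde v-v\|_\infty\le C\|\Theta(v)-\phi\|_{\mathcal Y}$.
\end{lemma}

\pf By (\ref{deriv}), $\Theta$ is $C^1$. The Lyusternik--Graves theorem says that a $C^1$ map between Banach spaces has the stated property near any point where its derivative is onto. So it suffices to show that $D\Theta(0)v=(\nabla g_j\cdot y_v)_j$ is onto.

Differentiating (\ref{deriv}) with respect to the control gives
\[
(\nabla g_j\cdot y_v)^{(l)}=\nabla g_j^l\cdot y_v\quad(l<q_j),\qquad(\nabla g_j\cdot y_v)^{(q_j)}=\partial_xg_j^{q_j}\cdot y_v+a_j\cdot v.
\]
Given $\phi\in\mathcal Y$, we construct $v$ forward in time. When we reach the left endpoint of a component of $D_j'$, which is not in $D_j$, we extend $\phi_j$ to a $W^{q_j,\infty}$ function on that component. We choose the extension so that its derivatives of order $l<q_j$ at that endpoint equal $\nabla g_j^l\cdot y_v$. At each time $t$, let $v(t)$ be the solution of least norm of
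\[
a_j(t)\cdot v(t)=\phi_j^{(q_j)}(t)-\partial_xg_j^{q_j}\cdot y_v(t)\qquad\text{for all $j$ with }t\in D_j'.
\]
This is an affine feedback with bounded coefficients, and there are finitely many components. It defines $v\in L^\infty(D';\R^d)$ with $\nabla g_j\cdot y_v=\phi_j$ on $D_j$.
\epf

\begin{theorem}\label{th-low}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\pi_n$ be any grids with at most $n$ cells. Then
\[
\liminf_{n\to\infty}n^{2q}\big(V-V(\pi_n)\big)\ge\Lambda.
\]
If $\Lambda>0$ and $n^{2q}(V-V(\pi_n))\to\Lambda$, then $\frac1n\#(\pi_n\cap[0,\tau])\to\int_0^\tau\rho\,dt$ for every $\tau\in[0,T]$.
\end{theorem}

\pf Fix a regular set $E\subset K$, an integer $N$ and $\delta\in(0,1)$. Let $k_I$ be the number of nodes of $\pi_n$ in the block $I$. Let $\mathcal I_n$ be the family of blocks that meet $E$ and have $k_I\le N^2$. The blocks with $k_I>N^2$ have total length at most $1/N$.

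\textbf{Step 1: The perturbation.} For $I\in\mathcal I_n$, apply Lemma \ref{le-A2} to the nodes in $I$, rescaled to $(0,1)$. This gives a function $\psi_I$ from a finite family that depends only on $q$, $N$ and $\delta$. Put $\omega_I=R(t_I)^{-1}\xi(t_I)$. For $t=\inf I+\ell s\in I$, define
\[
v_n^0(t)=\ell^q\psi_I^{(q)}(s)\,\omega_I,\qquad\Xi_j(t)=\ell^{2q}\psi_I(s)\,a_j(t_I)\cdot\omega_I,
\]
and let both functions vanish outside these blocks. For large $n$, $v_n^0$ is supported in $D'$.

Let $C_0=1+\max_j\max_E|a_j\cdot R^{-1}\xi|$. If $q_j=q$, put
\[
\phi_j=\Xi_j+C_0\delta\ell^{2q}.
\]
If $q_j>q$, let $\tilde\Xi_j$ be the $(q_j-q)$-fold primitive of $\Xi_j$ that vanishes for $t\le0$. Let $\kappa$ be a smooth mollifier of width $\sqrt\ell$, and put
\[
\phi_j=\tilde\Xi_j-\kappa*\tilde\Xi_j+C_0\delta\ell^{2q}.
\]
On bounded intervals $\tilde\Xi_j$ has Lipschitz constant $O(\ell^{2q})$, so $\tilde\Xi_j-\kappa*\tilde\Xi_j=O(\ell^{2q+1/2})$. The derivatives of $\kappa*\tilde\Xi_j$ up to order $q_j$ are $O(\ell^{3q/2})$.

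In both cases, for large $n$, we have $\phi_j\ge0$ on $\pi_n$. Moreover, uniformly in $t$,
\begin{equation}\label{target}
\phi_j^{(l)}=o(\ell^q)\quad(l<q_j),\qquad\phi_j^{(q_j)}=a_j\cdot v_n^0+o(\ell^q).
\end{equation}

\textbf{Step 2: An admissible control.} The functions $\ell^{-q}v_n^0$ are bounded and have mean zero on every block, so they tend weakly to zero. Lemma \ref{le-exp} gives $\|X^{\bar u+v_n^0}-\bar X\|_\infty=o(\ell^q)$. By (\ref{deriv}), the components of $\Theta(v_n^0)$ also satisfy (\ref{target}). Therefore $\|\Theta(v_n^0)-\phi\|_{\mathcal Y}=o(\ell^q)$.

Lemma \ref{le-onto} now gives $u_n\in\mathcal U$, equal to $\bar u$ outside $D'$, with
\[
\|u_n-\bar u-v_n^0\|_\infty=o(\ell^q),\qquad\varphi_j^{u_n}=\phi_j\ \text{ on }D_j.
\]
At the nodes in $D_j$ we have $g_j(X^{u_n})\ge\phi_j\ge0$. Outside $D_j$, $g_j(\bar X)$ is bounded below by a positive constant. So for large $n$, $u_n$ satisfies the constraints on $\pi_n$.

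\textbf{Step 3: Its cost.} We have $H_u=0$ a.e.\ on $D'$. Lemma \ref{le-exp}, with $s_n=\ell^q$ and $v=0$, gives
\[
L(u_n)-V=\frac12\sum_{I\in\mathcal I_n}\ell^{2q+1}e(t_I)\int_0^1|\psi_I^{(q)}|^2ds+o(\ell^{2q}).
\]
By (\ref{bl2}) and the identity $\xi(t_I)\cdot\omega_I=e(t_I)$,
\[
\sum_j\int\phi_j\,d\mu_j=\sum_{I\in\mathcal I_n}\ell^{2q+1}e(t_I)\int_0^1\psi_I\,ds+C_0\delta\ell^{2q}\mu([0,T])+o(\ell^{2q}).
\]
We add these identities and use (\ref{lag}) and Lemma \ref{le-A2}:
\begin{equation}\label{sum}
V-V(\pi_n)\ge(1-\delta)\frac\beta2\sum_{I\in\mathcal I_n}\frac{\ell^{2q+1}e(t_I)}{(k_I+q)^{2q}}-C_0\delta\ell^{2q}\mu([0,T])-o(\ell^{2q}).
\end{equation}

\textbf{Step 4: Passage to the limit.} By H\"older's inequality, the sum in (\ref{sum}) is at least
\[
\Big(\sum_{I\in\mathcal I_n}\ell\,e(t_I)^{\frac1{2q+1}}\Big)^{2q+1}\Big(\sum_{I\in\mathcal I_n}(k_I+q)\Big)^{-2q}.
\]
The second sum is at most $n(1+qT/N)$. By (\ref{bl2}), the first is at least
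\[
\int_Ee^{\frac1{2q+1}}dt-\frac1N\max_Ee^{\frac1{2q+1}}-o(1).
\]
Multiply (\ref{sum}) by $n^{2q}$. Let $n\to\infty$, then $\delta\to0$, then $N\to\infty$, and finally let $E$ exhaust $K$ in measure. Since $e=0$ a.e.\ outside $K$, we obtain the lower bound $\Lambda$.

For the last assertion, pass to a subsequence along which $\frac1n\#(\pi_n\cap[0,\tau])\to\alpha$, and put $\alpha_*=\int_0^\tau\rho\,dt$. Apply H\"older's inequality separately to the blocks in $[0,\tau]$ and to those in $[\tau,T]$. The same limits give
\[
\liminf_{n\to\infty}n^{2q}(V-V(\pi_n))\ge\Lambda\left(\frac{\alpha_*^{2q+1}}{\alpha^{2q}}+\frac{(1-\alpha_*)^{2q+1}}{(1-\alpha)^{2q}}\right),
\]
where $0/0=0$. The bracket is greater than $1$ unless $\alpha=\alpha_*$.
\epf

Combining the two bounds gives the main result.

\begin{theorem}\label{th-main}
Under Assumptions \ref{a1}--\ref{a4},
\[
V-V_n=\big(\Lambda+o(1)\big)\,n^{-2q},\qquad\Lambda=\frac{|B_{2q}|}{2\,(2q)!}\left(\int_0^T(\xi\cdot R^{-1}\xi)^{\frac1{2q+1}}dt\right)^{2q+1}.
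\]
The constant is positive if and only if some $\mu_j$ with $q_j=q$ has a nonzero absolutely continuous part. In that case, the nodes of every sequence of grids that attains the constant are asymptotically distributed with density $\rho$.
\end{theorem}

\pf The expansion and the distribution of the nodes follow from Theorems \ref{th-up} and \ref{th-low}. By the independence in Assumption \ref{a3}, for a.e.\ $t$ we have $\xi(t)=0$ exactly when $\eta_j(t)=0$ for all $j$ with $q_j=q$.
\epf

\section{LQ problem}

In this section the state is $(x,\dot x,\dots,x^{(q-1)})$, the dynamics are $x^{(q)}=u$, and the constraint is $x\ge0$.

\medskip
\textbf{Example 1: Any order $q\ge2$.} Let $x(0)>0$ and
\[
J(u)=\int_0^T\Big(x+\frac12u^2\Big)dt.
\]
Without control bounds, this strictly convex problem has a strictly feasible trajectory. It therefore has a unique solution and a multiplier $\mu$, and they satisfy
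\[
\bar u(t)=\frac1{(q-1)!}\int_{(t,T]}(s-t)^{q-1}\big(\mu(ds)-ds\big).
\]
In particular $\bar u$ is continuous. Let $U$ be a compact interval whose interior contains the range of $\bar u$. By Remark \ref{rem}, all the assumptions hold, with $R=a_1=1$.

We have $(-1)^q\bar x^{(2q)}=\mu-dt$. The successive derivatives of $\bar x$ vanish a.e.\ on $K$, so $\eta=1_K$. Hence
\[
\lim_{n\to\infty}n^{2q}(V-V_n)=\frac{|B_{2q}|}{2\,(2q)!}\,|K|^{2q+1}.
\]
For $q=3$ this is the problem of Robbins \cite{R80}, in which infinitely many touch points can precede a boundary arc. They do not affect the limit $|K|^7/60480$.

\medskip
\textbf{Example 2: Uniform grids can lose an order.} In Example 1, take $q=2$, $T=2$, $U=[-1,1]$, $x(0)=1/72$ and $\dot x(0)=0$. Put
\[
\bar x(t)=\frac{(1-t)_+^3}{18}-\frac{(1-t)_+^4}{24},\qquad\mu=\frac13\delta_1+1_{[1,2]}\,dt.
\]
If $\varphi(0)=\dot\varphi(0)=0$, integration by parts gives
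\[
J(\ddot{\bar x}+\ddot\varphi)-J(\ddot{\bar x})=\int\varphi\,d\mu+\frac12\int_0^2\ddot\varphi^2dt.
\]
So $\bar x$ is optimal, $K=[1,2]$, and $V-V_n\sim n^{-4}/1440$.

Now let $\pi$ be the uniform grid with an odd number $n$ of cells of length $h=2/n$. The time $t=1$ is the midpoint of a cell. Take $0\le\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and let $\varphi(t)=-\varepsilon h^3\chi((t-1)/h)$. This function vanishes on $\pi$, and it changes the cost by at most
\[
h^3\Big(-\frac\varepsilon3+\frac{\varepsilon^2}2\int\ddot\chi^2\Big).
\]
For small fixed $\varepsilon$ we obtain $V-V(\pi)\ge c\,n^{-3}$.

\medskip
\textbf{Example 3: Sharpness of Theorem \ref{th-saddle}.} Let $q\ge1$, $T=1$ and $U=[-1,1]$, with zero initial state. Take $f=x+c|u|^r$, where $c\ge0$ and $r>1$, and $\Psi=0$. Then $\bar u=0$ and $V=0$, and $\mu=dt$ gives $L(u)=c\|u\|_{L^r}^r$.

Put $\theta=0$ if $c=0$, and $\theta=q/(r-1)$ otherwise. Fix $0\le\chi\in C_c^\infty(0,1)$ with $\chi\not\equiv0$. On each cell $[t_i,t_i+h_i]$ of a grid with at most $n$ cells, let
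\[
x(t)=-\varepsilon h_i^{q+\theta}\chi\big((t-t_i)/h_i\big).
\]
For small fixed $\varepsilon$ this trajectory is admissible for the grid. By Jensen's inequality its cost is at most $-c'\sum_ih_i^{1+q+\theta}\le-c'n^{-q-\theta}$ for some $c'>0$. Since $q+\theta$ equals $q$ or $qr/(r-1)$, both bounds of Theorem \ref{th-saddle} are attained.

\appendix
\section{Two lemmas on quadrature}

We call a finite signed measure $\sigma$ on a compact interval $I$ \emph{exact} if it annihilates all polynomials of degree at most $q$. Its \emph{kernel} is
\[
M(t)=\frac1{(q-1)!}\int_{\{s>t\}}(s-t)^{q-1}\,\sigma(ds).
\]
The kernel of an exact measure vanishes outside $I$, and Taylor's formula gives
\[
\int\varphi\,d\sigma=\int_IM\varphi^{(q)}dt,\qquad\int_IM\,dt=0,\qquad|M|\le|I|^{q-1}\|\sigma\|.
\]

\begin{lemma}\label{le-A1}
(a) For every finite measure $\lambda\ge0$ on $I$ there is a measure $\lambda'\ge0$, carried by at most $q+1$ points of the support of $\lambda$, such that $\lambda'-\lambda$ is exact.

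(b) There is a constant $C_q$ with the following property. For every $k\ge1$ there is a discrete measure $\lambda_k\ge0$ on $[0,1]$, with at least $q+1$ and at most $k+C_q$ atoms, such that $\lambda_k-dt$ is exact and its kernel $M_k$ satisfies $\int_0^1M_k^2\,dt\le\beta k^{-2q}$.
\end{lemma}

\pf Part (a) is Carath\'eodory's theorem, applied to the image of the support under $t\mapsto(t,\dots,t^q)$.

For (b), let $S$ be the cardinal B-spline of degree $q$ supported in $[0,q+1]$. It is continuous and nonnegative, and its integer translates sum to $1$. Its Fourier transform has zeros of order $q+1$ at the nonzero integers. By Poisson summation (the Strang--Fix argument), the measure
\[
\sigma_0=\sum_{i\in\mathbb Z}S(i)\delta_i-S\,dt
\]
is exact. Let $M^0$ be its kernel. The function $\sum_{l\in\mathbb Z}M^0(t-l)$ is $1$-periodic with mean zero, and its $q$-th derivative is $(-1)^q(\sum_i\delta_i-dt)$. By Parseval's identity its mean square is $\beta$.

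For an integer $P\ge3q+3$, put $\chi=\sum_{l=0}^{P-q-1}S(\cdot-l)$. Then $0\le\chi\le1$, $\chi$ is supported in $[0,P]$, and $\chi=1$ on $[q,P-q]$. Replace $\chi\,dt$ by $\sum_i\chi(i)\delta_i$. On each of $[0,q]$ and $[P-q,P]$, replace $(1-\chi)\,dt$ by the measure from (a).

We obtain a nonnegative measure with between $q+1$ and $P+2q+3$ atoms, whose difference from Lebesgue measure on $[0,P]$ is exact. Its kernel is bounded independently of $P$ and equals the periodic function above on $[q,P-q]$. After rescaling to $[0,1]$, the kernel has squared $L^2$ norm at most $(\beta P+C)P^{-2q-1}$, where $C$ depends only on $q$. Take $P=k+C'$ with an integer $C'\ge\max\{C/\beta,3q+3\}$. Then the bound is at most $\beta k^{-2q}$.
\epf

We next use the optimality of the rectangle rule; see Zhensykbaev \cite{Z81}. It states that, for all integers $q,k\ge1$, all points $s_1,\dots,s_k\in\R/\mathbb Z$ and all real weights $c_1,\dots,c_k$,
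\begin{equation}\label{zh}
\sup\Big\{\Big|\int_0^1\psi\,ds-\sum_ic_i\psi(s_i)\Big|:\ \psi\in H^q(\R/\mathbb Z),\ \|\psi^{(q)}\|_{L^2}\le1\Big\}\ge\sqrt\beta\,k^{-q}.
\end{equation}
The right-hand side is the error of the rule with equally spaced nodes and weights $1/k$.

\begin{lemma}\label{le-A2}
For every $k\ge0$ and $\delta\in(0,1)$ there is a finite family $\mathcal F\subset C_c^\infty(0,1)$ with the following property. For any $k$ points of $[0,1]$, some $\psi\in\mathcal F$ satisfies $|\psi|<\delta$ at these points and
\[
\int_0^1\Big(\psi+\frac12|\psi^{(q)}|^2\Big)ds\le-(1-\delta)\frac\beta2(k+q)^{-2q}.
\]
\end{lemma}

\pf Regard the given points as points of $\R/\mathbb Z$, and add $q$ new distinct points close to $0$. The functions in $H^q(\R/\mathbb Z)$ that vanish at one fixed node form a Hilbert space with norm $\|\psi^{(q)}\|_{L^2}$. Consider the integral as a functional on this space. Its norm on the subspace where the other point evaluations vanish equals its distance to their span. This distance is the error of a quadrature rule with the given nodes and weights summing to $1$.

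Put $\lambda=\sqrt\beta\,(k+q)^{-q}$. By (\ref{zh}), there is thus a function $\psi_0$ that vanishes at all the nodes and satisfies
\[
\|\psi_0^{(q)}\|_{L^2}\le1,\qquad\int_0^1\psi_0\,ds\ge\lambda.
\]
Let the added points tend to $0$. A subsequence of the functions $\psi_0$ converges weakly in $H^q$ and strongly in $C^{q-1}$. By Rolle's theorem, the limit has a zero of order $q$ at $0$, so it belongs to $H_0^q(0,1)$. It vanishes at the given points and satisfies the same two inequalities.

Multiplying the limit by $-\lambda$, we get $\psi\in H_0^q(0,1)$ that vanishes at the given points and has $\int(\psi+\frac12|\psi^{(q)}|^2)\le-\lambda^2/2$. By density, some function in $C_c^\infty(0,1)$ has the two properties in the statement. The same function works for all nearby $k$-tuples of points. Compactness of $[0,1]^k$ gives the finite family.
\epf

\end{document}
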